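# A short proof of bootstrap validity for a high-dimensional Gaussian precision matrix

Claude

*Autonomous unpublished manuscript*

## Public summary

- We reprove the bootstrap theorem of Gao, Dong and Wu under its original assumptions.
- One lemma, proved by integration by parts, handles both the test statistic and its bootstrap counterpart.
- No high-dimensional central limit, comparison or anti-concentration theorem is quoted.

**Abstract:** Gao, Dong and Wu showed that a Gaussian bootstrap calibrates the largest studentized error of a de-sparsified precision matrix estimator over an arbitrary set of entries. They assume Gaussian data, a sparse precision matrix with bounded spectrum, growth restrictions on the dimension, and a small linearization remainder. We give a short, self-contained proof under the same assumptions. It constructs a deterministic Lipschitz change of scale that makes both the statistic and its bootstrap version asymptotically uniform on $(0,1)$. Studentization, the remainder and the random critical value then need only one-dimensional arguments. The proof covers any symmetric initial estimator with entrywise error $o_p((\log p)^{-2})$ and remainder $o_p((\log p)^{-1/2})$, provided that $p\to\infty$ and $(\log p)^5=o(n)$.

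**Keywords:** Gaussian graphical models; simultaneous inference; bootstrap; Stein kernel; logistic smoothing

## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. Fan and Lv [1] proposed the ISEE method for estimating this matrix in large graphs. De-sparsified estimators give confidence intervals for single entries [2, 3], and bootstrap methods give confidence regions for many entries at once [4, 5]. This paper concerns the main result of Gao, Dong and Wu [5, Theorem 3.1], which states that their studentized bootstrap test has the correct asymptotic level.

Their proof relies on the theory of Chernozhukov, Chetverikov and Kato [6, 7]. It needs a central limit theorem for maxima, proved by third-order expansion and truncation. It also needs a Gaussian comparison theorem, an anti-concentration theorem and a comparison of quantiles.

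A shorter proof can be assembled from other work. Koike [8] treats maxima of Gaussian quadratic forms through Stein kernels, and Ref. [9] gives a sharper kernel bound. These arguments compose a smooth maximum with a separate cutoff function, and they import an anti-concentration theorem such as Nazarov's inequality [10]. The shortest proof of that inequality known to us is due to Chernozhukov and Koike [11, Theorem 1]. It consists of an integration by parts, a treatment of ties, and two passages to the limit. This combination is the simplest existing route we know of, and we take it as the benchmark.

We shorten it by never using the distribution function of the Gaussian maximum. The statistic and its bootstrap version need only be close to *some* common continuous distribution, so we use a logistic smoothing as the reference and keep it to the end. A one-line inequality, (A.4) below, bounds both the density of this reference and the comparison error. The separate cutoff, the treatment of ties and both limits are then unnecessary.

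The ingredients come from earlier work:

- The logistic function goes back to McFadden [12] and is used for Gaussian approximation in Refs. [13, 14].
- Inequality (A.4) is a version of the calculation in Ref. [11] at a fixed smoothing level. A bound of the same form is deduced from anti-concentration in Ref. [15].
- Slepian interpolation with a Stein kernel is used in Refs. [8, 9, 16].
- Our kernel is a form of the Wishart integration-by-parts identity; see Ref. [17].
- Passing to a uniform scale follows the idea of prepivoting [18].

Our contribution is their arrangement into a shorter complete proof.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $L=\log p$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a vector $x$, $\max x$ is its largest coordinate, and $x-t$ subtracts the scalar $t$ from every coordinate. The constant $C$ may change between occurrences, but does not depend on $n$, $p$, $K$ or $G$. For $p\times p$ matrices $A,B$, let
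$$(A\boxtimes B)_{ij,kl}=A_{ik}B_{jl}+A_{il}B_{jk}.$$

## 2 Simultaneous inference procedures

### 2.1 Model setting

Let the $n\times p$ matrix $X$ have independent rows $x_1,\dots,x_n\sim N(0,\Sigma)$. Put $\Theta=\Sigma^{-1}$ and $\widehat\Sigma=X^{\mathrm T}X/n$. The rows $y_1,\dots,y_n$ of $Y=X\Theta$ are independent $N(0,\Theta)$ vectors. Define
$$S=Y^{\mathrm T}Y/n=\Theta\widehat\Sigma\Theta,\qquad D=\sqrt n\,(S-\Theta).$$
By the Gaussian fourth-moment formula, the entries of $D$ have covariance matrix $\Xi=\Theta\boxtimes\Theta$. Their variances are $\sigma_{ij}^2=\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2$.

### 2.2 The de-sparsified estimator

Given a symmetric estimator $\widehat\Theta$, let $\widehat T=2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$. The remainder $\Delta$ is *defined* by
$$\sqrt n\,(\widehat T-\Theta)=\varsigma D+\Delta,\tag{1}$$
where $\varsigma\in\{-1,1\}$ is fixed. Ref. [5] writes $\varsigma=1$, whereas substituting $\widehat\Theta=\Theta$ shows that the natural sign is $\varsigma=-1$. Our proof covers both.

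The initial estimator in Ref. [5] is the bias-corrected ISEE estimator [1, Eqs. (23), (24)]. To define it, partition $\{1,\dots,p\}$ into blocks of size two or three. Write $X_j$ for the $j$th column of $X$ and $|v|_n=\|v\|_2/\sqrt n$. Take $\lambda=a_0\sqrt{L/n}$ with a constant $a_0>2$, as in Ref. [1, Condition 1]. For $j$ in a block $A$, the scaled Lasso coefficient vector is
$$\hat b_j\in\arg\min_b\Big\{|X_j-X_{A^c}b|_n+\lambda\sum_{k\notin A}|X_k|_n|b_k|\Big\}.$$
Set
$$\widehat C_A=(\hat b_j)_{j\in A},\quad \widehat E_A=X_A-X_{A^c}\widehat C_A,\quad \widehat\Theta_{AA}=(\widehat E_A^{\mathrm T}\widehat E_A/n)^{-1},\quad \widehat Y_A=\widehat E_A\widehat\Theta_{AA}.$$
For distinct blocks $A,B$, let $\widehat C_A^B$ consist of the rows of $\widehat C_A$ indexed by $B$, and set
$$\widehat\Theta_{AB}=-\Big[\widehat Y_A^{\mathrm T}\widehat Y_B/n+(\widehat C_A^B\widehat\Theta_{AA})^{\mathrm T}+\widehat C_B^A\widehat\Theta_{BB}\Big].\tag{2}$$
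We have written the transpose explicitly so that the block dimensions agree.

### 2.3 The bootstrap method

Let $G\subseteq\{(i,j):1\le i\le j\le p\}$ be deterministic and nonempty; it may depend on $n$. Put $\widehat\Xi=\widehat\Theta\boxtimes\widehat\Theta$ and $\widehat\sigma_{ij}^2=\widehat\Xi_{ij,ij}$. Given $X$, draw $\widehat Z\sim N(0,\widehat\Xi_G)$, where $\widehat\Xi_G$ is the submatrix indexed by $G$. Define
$$Q_G=\max_{(i,j)\in G}\frac{\sqrt n(\widehat T_{ij}-\Theta_{ij})}{\widehat\sigma_{ij}},\qquad \bar W_G=\max_{(i,j)\in G}\frac{\widehat Z_{ij}}{\widehat\sigma_{ij}},$$
$$\bar c_G(\alpha)=\inf\{t:P(\bar W_G\le t\mid X)\ge1-\alpha\}.$$

If $\widehat\Xi_G$ is not positive semidefinite, we draw $\widehat Z$ using a measurably chosen nearest positive semidefinite matrix in $\|\cdot\|_\infty$. If $\widehat\Xi_{ij,ij}\le0$, we set $\widehat\sigma_{ij}=1$. These conventions change nothing when the procedure of Ref. [5] is defined.

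## 3 Theoretical results

We first restate the assumptions of Ref. [5].

**Assumption 3.1.** Each row of $\Theta$ has at most $K$ nonzero off-diagonal entries, and the eigenvalues of $\Theta$ lie in $[M^{-1},M]$ for a constant $M>1$. Moreover, $p>n$, $L=o(n)$, and $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ is bounded away from one for $i\ne j$.

**Assumption 3.2.** We have $K=o(\sqrt n/L)$. For some constants $\xi>1$ and $0\le q\le1/2$, the bound $\|u\|_\infty\le CK^q\|\Sigma u\|_\infty$ holds whenever $\|u_{J^c}\|_1\le\xi\|u_J\|_1$ for a set $J$ of size $O(K)$.

**Assumption 3.3.** There are constants $c_1,C_1>0$ with $(\log(pn))^7/n\le C_1n^{-c_1}$.

**Assumption 3.4.** For some $\alpha_n\to\infty$ with $\alpha_n=o(p)$, we have $\alpha_nL^2K\sqrt{L/n}\to0$. In addition, $L^2\|\Delta\|_\infty=o_p(1)$.

The condition on $\Delta$ is read in absolute value, as it is used in Ref. [5, Eq. (A.5)]. It is a hypothesis both there and here, and we do not claim that it follows from the others.

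**Theorem 3.1** (Gao, Dong and Wu). Let $\widehat\Theta$ be the ISEE estimator of Section 2.2. Under Assumptions 3.1–3.4, for every sequence of sets $G$,
$$\sup_{\alpha\in(0,1)}\big|P(Q_G>\bar c_G(\alpha))-\alpha\big|\to0.\tag{3}$$

We deduce this from the following statement, which lists what the argument uses.

**Theorem 3.2.** In the Gaussian model of Section 2.1, suppose that $p\to\infty$ and $M^{-1}\le\Theta_{ii}\le M$ for all $i$, with $M$ constant. Let $\widehat\Theta$ be any symmetric estimator. If
$$L^5=o(n),\qquad L^2\|\widehat\Theta-\Theta\|_\infty=o_p(1),\qquad \sqrt L\,\|\Delta\|_\infty=o_p(1),\tag{4}$$
then (3) holds for every sequence of sets $G$.

To pass from Theorem 3.2 to Theorem 3.1, one needs only an entrywise error bound for ISEE, which Ref. [5] quotes from Ref. [1]. However, the bounds in Ref. [1, Theorems 1 and 2] carry the further condition $K^{1+q}\lambda=o(1)$. We therefore prove a sufficient bound in Lemma A.3. That lemma is a standard Lasso calculation, separate from the bootstrap argument. Assumption 3.2 is not used.

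## 4 Conclusions

Under the conditions of Theorem 3.2, bootstrap validity follows from two derivatives of one logistic function and the identity (A.2) for a Gaussian sample covariance matrix. The true covariance is $\Theta\boxtimes\Theta$, the sample has Stein kernel $\Theta\boxtimes S$, and the bootstrap has Stein kernel $\widehat\Theta\boxtimes\widehat\Theta$. These matrices are entrywise close, so one lemma gives both approximations. The argument depends on Gaussian observations, and it does not aim at the sharp rates studied in Ref. [14].

## Appendix

We use Gaussian integration by parts in the following form. If $V\sim N(0,\Gamma)$, with $\Gamma$ possibly singular, and $h$ is a $C^1$ function such that $h$ and $\nabla h$ grow at most polynomially, then
$$\mathbb E[V_ah(V)]=\sum_b\Gamma_{ab}\,\mathbb E[\partial_bh(V)].$$

An integrable random matrix $\tau$ is called a *Stein kernel* of an integrable random vector $U$ if
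$$\mathbb E[U_ah(U)]=\sum_b\mathbb E[\tau_{ab}\,\partial_bh(U)]$$
for all $a$ and all bounded $C^1$ functions $h$ with bounded gradient. We do not require $\tau$ to be symmetric or to be a function of $U$. The covariance matrix of a centered Gaussian vector is a Stein kernel of that vector.

**Lemma A.1.** Let $R$ be a $d\times d$ correlation matrix with $1\le d<p^2$, and let $\beta>0$. There is an increasing bijection $H:\mathbb R\to(0,1)$, depending only on $R$ and $\beta$, that is $2\sqrt L$-Lipschitz and has the following property. For every random vector $U\in\mathbb R^d$ with Stein kernel $\tau$,
$$\sup_t|P(\max U\le t)-H(t)|\le6\sqrt L\Big(\beta\,\mathbb E\|\tau-R\|_\infty+\frac L\beta\Big)+\frac1p.\tag{A.1}$$

**Lemma A.2.** The vector $D_G=(D_{ij})_{(i,j)\in G}$ has Stein kernel $(\Theta\boxtimes S)_G$. That is,
$$\mathbb E[D_{ij}h(D_G)]=\sum_{(k,l)\in G}\mathbb E\big[(\Theta_{ik}S_{jl}+\Theta_{il}S_{jk})\,\partial_{kl}h(D_G)\big].\tag{A.2}$$
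Moreover, if $\max_i\Theta_{ii}\le M$, $p\ge2$ and $L\le n/16$, then $\mathbb E\|D\|_\infty\le5M\sqrt L$.

**Lemma A.3.** Under Assumption 3.1, if $K\ge1$ and $K\lambda\to0$, then the ISEE estimator satisfies $\|\widehat\Theta-\Theta\|_\infty=O_p(\sqrt K\lambda)$.

### Appendix A.1 The proof of Lemma A.1

For $x\in\mathbb R^d$, define
$$f(x)=\frac1{1+\sum_ae^{\beta x_a}},\qquad \pi_a(x)=e^{\beta x_a}f(x),\qquad g=\beta f(1-f).$$
Then $\sum_a\pi_a=1-f$, $\partial_af=-\beta f\pi_a$ and $\partial_b\pi_a=\beta\pi_a(1_{a=b}-\pi_b)$. Consequently,
$$\frac{d}{dt}f(x-t)=g(x-t),\qquad \sum_{a,b}|\partial_a\partial_bf|=\beta^2f\sum_{a,b}\pi_a|2\pi_b-1_{a=b}|\le3\beta g.\tag{A.3}$$

Let $Z\sim N(0,R)$ be independent of $(U,\tau)$. Jensen's inequality with $s=2\sqrt L$ gives
$$\mathbb E\max(0,Z_1,\dots,Z_d)\le s^{-1}\log(p^2e^{s^2/2})=2\sqrt L.$$
Fix $x\in\mathbb R^d$ and $r\ge0$, and evaluate $\pi_a$ at $x+rZ$. These weights are nonnegative and have sum $1-f\le1$. Since $R_{aa}=1$ and $R_{ab}\le1$, integration by parts gives
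$$2\sqrt L\ \ge\ \mathbb E\sum_aZ_a\pi_a\ =\ r\beta\,\mathbb E\Big[\sum_a\pi_a-\sum_{a,b}R_{ab}\pi_a\pi_b\Big]\ \ge\ r\,\mathbb E\,g(x+rZ).\tag{A.4}$$
The last step uses $(1-f)-(1-f)^2=f(1-f)$.

Define $H(t)=\mathbb Ef(Z-t)$. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$. By (A.3) and (A.4) with $r=1$, we have $0<H'\le2\sqrt L$.

Next, let $V_\theta=U\sin\theta+Z\cos\theta-t$ for $0\le\theta\le\pi/2$. Differentiate under the expectation, which is allowed because $\nabla f$ is bounded, and apply the Stein identities of $U$ and $Z$:
$$\frac d{d\theta}\mathbb Ef(V_\theta)=\sin\theta\cos\theta\sum_{a,b}\mathbb E\big[(\tau_{ab}-R_{ab})\,\partial_a\partial_bf(V_\theta)\big].$$
Inequality (A.4) with $r=\cos\theta$ gives $\cos\theta\,\mathbb E[g(V_\theta)\mid U,\tau]\le2\sqrt L$. By (A.3), the derivative is therefore at most $6\beta\sqrt L\sin\theta\,\mathbb E\|\tau-R\|_\infty$ in absolute value. Integrating over $\theta$ yields
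$$|\mathbb Ef(U-t)-H(t)|\le6\beta\sqrt L\,\mathbb E\|\tau-R\|_\infty\quad\text{for all }t.\tag{A.5}$$

Finally, put $\varepsilon=3L/\beta$. Since $de^{-\beta\varepsilon}\le1/p$, the definition of $f$ gives
$$f(x-t+\varepsilon)-\frac1p\le1\{\max x\le t\}\le f(x-t-\varepsilon)+\frac1p.$$
Take expectations at $x=U$. Then (A.5) and $|H(t\pm\varepsilon)-H(t)|\le2\sqrt L\,\varepsilon$ give (A.1). ∎

### Appendix A.2 The proof of Theorem 3.2

Write $\gamma=\|\widehat\Theta-\Theta\|_\infty$. By (4), there is a positive deterministic sequence $\eta\to0$ such that $\sqrt{L/n}\le\eta^2/L^2$ and the event $\mathcal E=\{\gamma\le\eta^2/L^2\}$ has probability tending to one. We have $|\Theta_{ij}|\le M$ and $\sigma_{ij}\ge M^{-1}$. Hence, on $\mathcal E$ and for large $n$,
$$\|\widehat\Xi-\Xi\|_\infty+\max_{i,j}|\widehat\sigma_{ij}^{-1}-\sigma_{ij}^{-1}|\le C\gamma.\tag{A.6}$$

Let $R=(\Xi_{ab}/(\sigma_a\sigma_b))_{a,b\in G}$ and $\beta=L^{3/2}/\eta$. Since $|G|<p^2$, Lemma A.1 supplies a function $H$. Whenever $\mathbb E\|\tau-R\|_\infty\le C\eta^2/L^2$, the right side of (A.1) is at most
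$$\kappa:=6(C+1)\eta+1/p\to0.$$

**The statistic.** Let $U=(\varsigma D_a/\sigma_a)_{a\in G}$. By Lemma A.2 and $\varsigma^2=1$, it has Stein kernel $\tau_{ab}=(\Theta\boxtimes S)_{ab}/(\sigma_a\sigma_b)$, and
$$\mathbb E\|\tau-R\|_\infty\le2M^3\,\mathbb E\|S-\Theta\|_\infty\le10M^4\eta^2/L^2.$$
By (A.1), $H(\max U)$ converges in distribution to the uniform law on $(0,1)$. On $\mathcal E$, equations (1) and (A.6) give
$$|H(Q_G)-H(\max U)|\le C\sqrt L\,\big(\|\Delta\|_\infty+\gamma\|D\|_\infty\big).$$
The right side is $o_p(1)$ by (4) and Lemma A.2. By Slutsky's lemma, $H(Q_G)$ also converges to the uniform law.

**The critical value.** Given $X$, the vector $(\widehat Z_a/\widehat\sigma_a)_{a\in G}$ is centered Gaussian. On $\mathcal E$, its covariance is entrywise within $C\eta^2/L^2$ of $R$, by (A.6). The projection in Section 2.3 at most doubles the error of $\widehat\Xi_G$, because $\Xi_G$ is positive semidefinite. Applying (A.1) conditionally gives
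$$\sup_t|P(\bar W_G\le t\mid X)-H(t)|\le\kappa\quad\text{on }\mathcal E.$$
Taking $t=\bar c_G(\alpha)$, and then $t\uparrow\bar c_G(\alpha)$, shows that $|H(\bar c_G(\alpha))-(1-\alpha)|\le\kappa$ on $\mathcal E$ for all $\alpha\in(0,1)$.

Since $H$ is strictly increasing, it follows that
$$P(H(Q_G)>1-\alpha+\kappa)-P(\mathcal E^c)\le P(Q_G>\bar c_G(\alpha))\le P(H(Q_G)>1-\alpha-\kappa)+P(\mathcal E^c).$$
Distribution functions that converge to a continuous distribution function converge uniformly. Both bounds therefore equal $\alpha+o(1)$, uniformly in $\alpha$. ∎

### Appendix A.3 The proof of Theorem 3.1

Assumption 3.1 gives $p\to\infty$ and $M^{-1}\le\Theta_{ii}\le M$. Assumption 3.3 gives $L^5=o(n)$. Together with Assumption 3.4, this yields $L^2\max(K,1)\lambda\to0$. Lemma A.3, applied with $\max(K,1)$ in place of $K$, now gives the second condition in (4). The third follows from Assumption 3.4, so Theorem 3.2 applies. ∎

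### Appendix A.4 The proof of Lemma A.2

We have $\partial D_{kl}/\partial y_{\nu m}=n^{-1/2}(1_{m=k}\,y_{\nu l}+1_{m=l}\,y_{\nu k})$. Integration by parts in $y_\nu\sim N(0,\Theta)$, applied to the function $y_{\nu j}h(D_G)$, gives
$$\mathbb E[(y_{\nu i}y_{\nu j}-\Theta_{ij})h(D_G)]=\frac1{\sqrt n}\sum_{(k,l)\in G}\mathbb E\big[(\Theta_{ik}y_{\nu j}y_{\nu l}+\Theta_{il}y_{\nu j}y_{\nu k})\,\partial_{kl}h(D_G)\big].$$
Summing over $\nu$ and dividing by $\sqrt n$ proves (A.2).

For the second claim, a centered product of two standard normal variables with correlation $\rho$ has the law of
$$\tfrac{1+\rho}2(\zeta_1^2-1)-\tfrac{1-\rho}2(\zeta_2^2-1),$$
where $\zeta_1,\zeta_2$ are independent standard normal variables. For $|s|\le1/4$,
$$\mathbb Ee^{s(\zeta_1^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}.$$
By convexity, the centered product satisfies the same bound. Independence of the rows then gives $\mathbb E\exp(\pm\sqrt L\,D_{ij}/M)\le e^{2L}$ when $L\le n/16$. By Jensen's inequality,
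$$\mathbb E\|D\|_\infty\le ML^{-1/2}\log(2p^2e^{2L})\le5M\sqrt L.\qquad∎$$

### Appendix A.5 The proof of Lemma A.3

We follow the usual analysis of the square-root and scaled Lasso [19, 20]. For each block $A$,
$$X_A=X_{A^c}C_A+E_A,\qquad C_A=-\Theta_{A^cA}(\Theta_{AA})^{-1},\qquad E_A=Y_A(\Theta_{AA})^{-1}.$$
The matrix $E_A$ is independent of $X_{A^c}$, because $\mathbb E\,x_\nu y_\nu^{\mathrm T}=I$. Each column $b_j$ of $C_A$ has at most $3K$ nonzero entries, all bounded by $M^2$.

The second part of Lemma A.2, applied to $Y$ and to $X$, gives
$$\|S-\Theta\|_\infty+\|\widehat\Sigma-\Sigma\|_\infty=O_p(\lambda).$$
A coordinate of a uniform point on the unit sphere of $\mathbb R^n$ exceeds $u>0$ in absolute value with probability at most $2e^{-nu^2/2}$ [21, Lemma 2.2]. This applies to the cosine of the angle between $E_j$ and $X_k$ for $j\in A$ and $k\notin A$. Fix $c\in(2/a_0,1)$, so that $2p^2e^{-nc^2\lambda^2/2}\to0$, and put $w_k=|X_k|_n$. With probability tending to one, for all such $A,j,k$,
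$$C^{-1}\le w_k\le C,\qquad 0<|E_j|_n\le C,\qquad |E_j^{\mathrm T}X_k|/n\le c\lambda w_k|E_j|_n.$$

On this event, let $h=\hat b_j-b_j$, $v=X_{A^c}h$, $J=\operatorname{supp}(b_j)$ and $\|h\|_w=\sum_kw_k|h_k|$. Convexity of the norm and optimality of $\hat b_j$ give
$$-c\lambda\|h\|_w\le|E_j-v|_n-|E_j|_n\le\lambda\big(2\|h_J\|_w-\|h\|_w\big).\tag{A.7}$$
Hence $\|h\|_w\le2\|h_J\|_w/(1-c)\le C\sqrt K\|h\|_2$. Since $K\lambda\to0$, with probability tending to one we have, for all $j$,
$$|v|_n^2\ge\|h\|_2^2/M-\|\widehat\Sigma-\Sigma\|_\infty\|h\|_1^2\ge\|h\|_2^2/(2M).$$
By (A.7), $|E_j-v|_n\le|E_j|_n+\lambda\|h\|_w$. Squaring this gives
$$|v|_n^2\le4\lambda|E_j|_n\|h\|_w+\lambda^2\|h\|_w^2\le C\sqrt K\lambda|v|_n+CK\lambda^2|v|_n^2.$$
Thus $|\widehat E_j-E_j|_n+\|\hat b_j-b_j\|_2=O_p(\sqrt K\lambda)$, uniformly in $j$.

Write $\approx$ for entrywise equality up to $O_p(\sqrt K\lambda)$, uniformly over blocks. By the Cauchy–Schwarz inequality,
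$$\widehat E_A^{\mathrm T}\widehat E_A/n\approx(\Theta_{AA})^{-1}S_{AA}(\Theta_{AA})^{-1}\approx(\Theta_{AA})^{-1}.$$
The matrices $\Theta_{AA}$ have size at most three and eigenvalues in $[M^{-1},M]$, so inversion gives $\widehat\Theta_{AA}\approx\Theta_{AA}$. It follows that $\max_j|\widehat Y_j-Y_j|_n=O_p(\sqrt K\lambda)$, and therefore
$$\widehat Y_A^{\mathrm T}\widehat Y_B/n\approx S_{AB}\approx\Theta_{AB},\qquad \widehat C_A^B\widehat\Theta_{AA}\approx-\Theta_{BA}.$$
Substitution in (2) gives $\widehat\Theta_{AB}\approx-(\Theta_{AB}-\Theta_{AB}-\Theta_{AB})=\Theta_{AB}$. ∎

## References

[1] Fan Y, Lv J. Innovated scalable efficient estimation in ultra-large Gaussian graphical models. *The Annals of Statistics*, **2016**, 44: 2098–2126. Numbering follows arXiv:1605.03313.

[2] Janková J, van de Geer S. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, **2015**, 9: 1205–1229.

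[3] Zhou J, Zheng Z, Zhou H, et al. Innovated scalable efficient inference for ultra-large graphical models. *Statistics and Probability Letters*, **2021**, 173: 109085.

[4] Chang J, Qiu Y, Yao Q, Zou T. Confidence regions for entries of a large precision matrix. *Journal of Econometrics*, **2018**, 206: 57–82.

[5] Gao W, Dong R, Wu J. Simultaneous inference for a high-dimensional precision matrix. *JUSTC*, **2022**, 52(7): 2.

[6] Chernozhukov V, Chetverikov D, Kato K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, **2013**, 41: 2786–2819.

[7] Chernozhukov V, Chetverikov D, Kato K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, **2015**, 162: 47–70.

[8] Koike Y. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *The Annals of Statistics*, **2019**, 47: 1663–1687.

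[9] Chernozhukov V, Chetverikov D, Kato K, Koike Y. Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics*, **2022**, 50: 2562–2586.

[10] Chernozhukov V, Chetverikov D, Kato K. Detailed proof of Nazarov's inequality. arXiv:1711.10696, **2017**.

[11] Chernozhukov V, Koike Y. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214, **2026**.

[12] McFadden D. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, **1989**, 57: 995–1026.

[13] Gao Z, Zhang W. Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221, **2026**.

[14] Chernozhukov V, Chetverikov D, Kato K, Koike Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, **2026**.

[15] High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623, **2026**.

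[16] Nourdin I, Peccati G, Viens F. Comparison inequalities on Wiener space. *Stochastic Processes and their Applications*, **2014**, 124: 1566–1581.

[17] Bailly G, Gaunt R E, Ouimet F, Richards D, von Sachs R. Stein's method for the Wishart distribution. arXiv:2606.04859, **2026**.

[18] Beran R. Prepivoting to reduce level error of confidence sets. *Biometrika*, **1987**, 74: 457–468.

[19] Belloni A, Chernozhukov V, Wang L. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, **2011**, 98: 791–806.

[20] Sun T, Zhang C H. Scaled sparse linear regression. *Biometrika*, **2012**, 99: 879–898.

[21] Ball K. An elementary introduction to modern convex geometry. In: *Flavors of Geometry*. Cambridge University Press, **1997**: 1–58.
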